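\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\title{Equivalence of Equilibrium Propagation and Recurrent Backpropagation\\
at Finite Nudging, with Noise and with Spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scellier and Bengio proved that the temporal derivatives of the neural activities in Equilibrium Propagation coincide with the error derivatives of Recurrent Backpropagation.
Their theorem concerns noiseless rate neurons, and holds in the limit where the nudging vanishes.

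We prove a version in which no limit is taken.
It holds at every time, for every nudging strength and every noise level.
It applies to Markov dynamics with a time-reversal symmetry, including spiking networks with refractory periods, which violate detailed balance.
With the usual nudge, the error derivatives are those of a risk-sensitive form of the projected cost.
With noise and a logarithmic nudge, they are those of the expected cost itself, up to a positive factor that can be measured at the output.
Noise is needed for this last result: without it, no fixed number of nudging strengths determines even the sign of the gradient.
\end{abstract}

\section{Introduction}

A brain or an analog device that learns by gradient descent has to obtain error derivatives from its own dynamics.
\citet{HM88} suggested that these derivatives are carried by changes of neural activity over time.
\citet{SB19} turned the suggestion into a theorem about two algorithms, Recurrent Backpropagation \citep{Alm87,Pin87} and Equilibrium Propagation \citep{SB17}.
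When a network resting at an energy minimum is nudged with strength $\beta$, its velocity at time $t$, divided by $-\beta$, converges as $\beta\to0$ to the error derivative that Recurrent Backpropagation produces at time $t$.
Real neurons, however, are noisy and emit spikes, and a vanishing nudge is lost in the noise.

Later work has gone in two directions.
The first keeps the limit $\beta\to0$ and enlarges the class of deterministic dynamics.
\citet{Ern19} treat discrete time, and \citet{Scu26} treat asymmetric connections by adding a corrective force to the second phase.
The general theory of \citet{Bos26} uses finite nudges for linear systems and infinitesimal ones for nonlinear systems, and leaves probabilistic machines aside.
The second direction admits finite nudges or noise, and its theorems compare equilibria.
Symmetric nudging reduces the bias to $O(\beta^2)$ \citep{Lab21}, and for holomorphic networks an integral over a circle of complex values of $\beta$ removes it \citep{LZ22}.
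Thermal equilibria are treated for small $\beta$ by \citet{SB17} and \citet{MM25}.
\citet{Lit25} shows that, for any $\beta$, the contrast between two thermal equilibria is the gradient of a free energy difference.
For stochastic spiking networks, \citet{Lin25} obtain the gradient in a mean-field approximation.
To our knowledge, no exact equivalence along the second phase was known for nonlinear networks under a single finite nudge.

Section \ref{sec:setting} describes the setting and two examples.
Section \ref{sec:rbp} defines the error derivatives at finite $\beta$ and shows that backpropagation computes them.
Section \ref{sec:ep} describes Equilibrium Propagation, with the nudged phase placed first.

Section \ref{sec:coding} contains the main result, Theorem \ref{thm:main}: temporal derivatives and error derivatives are equal for every $\beta\neq0$, every time $t$ and every temperature $T\ge0$.
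The theorem of \citet{SB19} is its limit $\beta\to0$ at $T=0$, and the formula of \citet{Lit25} corresponds to its limit $t\to\infty$.
Theorem \ref{thm:log} removes the finite-nudge bias for $T>0$, and Theorem \ref{thm:nogo} shows that finitely many nudges cannot remove it for $T=0$.

\section{Machine Learning Setting}
\label{sec:setting}

An input and a target are fixed throughout and left out of the notation.
The network has a state $s$, a parameter $\theta$ in an open subset of $\RR^p$, an energy function $E_\theta(s)$ and a cost function $C_\theta(s)$.
Its \textit{free dynamics} is a Markov process $Y_t$ that depends on $\theta$.
We write $P_tf(s)=\EE[f(Y_t)\mid Y_0=s]$.

Let $T>0$ be the temperature; the case $T=0$ is described in section \ref{sec:rate}.
The state space carries a reference measure $ds$, and $\G[F]$ denotes the probability law with density proportional to $e^{-F/T}$.
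The free equilibrium and the objective function are
\begin{equation}
\pi_\theta:=\G[E_\theta],\qquad J(\theta):=\int C_\theta\,d\pi_\theta .
\end{equation}
We fix an influence parameter $\beta\neq0$, of either sign, and put $g_\theta:=e^{-\beta C_\theta/T}$.
We drop the subscript $\theta$ when it is not needed.
We make two assumptions.
\begin{itemize}
\item[(A1)] \textit{Time-reversal symmetry.}
There is a measurable involution $R$ of the state space, independent of $\theta$, which preserves $ds$, $E_\theta$ and $C_\theta$, with the following property.
For all $\theta$ and $t$, if $Y_0\sim\pi_\theta$ then $(Y_0,Y_t)$ has the same law as $(RY_t,RY_0)$.
\item[(A2)] \textit{Regularity.}
For each $t\geq0$, $E_\theta(s)$ and $P_tg_\theta(s)$ are continuously differentiable in $\theta$, and
$e^{-E_\theta/T}\big((1+\norm{\partial_\theta E_\theta})P_tg_\theta+\norm{\partial_\theta (P_tg_\theta)}\big)$
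is bounded by an integrable function of $s$, locally uniformly in $\theta$.
\end{itemize}
Assumption (A1) implies that $\pi_\theta$ is stationary.
It is detailed balance when $R$ is the identity, and is known in general as dynamic reversibility \citep{Kel79}.
Both assumptions are checked in Appendix \ref{app:examples} for the two models below.

\subsection{Example: Rate Model}
\label{sec:rate}

Here $s\in\RR^n$, $R$ is the identity, and, with $B$ a Brownian motion,
\begin{equation}
\label{eq:langevin}
dY_t=-\partial_sE_\theta(Y_t)\,dt+\sqrt{2T}\,dB_t .
\end{equation}
For $T>0$ we suppose that $E$ and $g$ are smooth in $(\theta,s)$.
We also suppose that, locally uniformly in $\theta$, they and each of their derivatives grow at most polynomially in $s$, the Hessian $\partial_s^2E$ is bounded, and $E\geq c\norm{s}^2-c'$ for some $c>0$.
No convexity is required.
The Hopfield energy with logistic activation and the quadratic cost qualify for every $\beta>0$.

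For $T=0$, Eq.~\ref{eq:langevin} is the gradient flow of \citet{SB19}.
In place of (A1) and (A2) we suppose that $E$ and $C$ are twice continuously differentiable.
We also suppose that, at the value of $\theta$ under consideration, $E_\theta+\beta C_\theta$ has a unique minimizer $s^\beta$ on some closed ball $U$, and that $s^\beta$ is interior to $U$.
Any strict local minimum will do.
Our statements then hold as long as the flow from $s^\beta$ exists, which is for all time if $E$ is bounded below.

\subsection{Example: Spiking Model}
\label{sec:spiking}

We use a finite-state variant of the sampling network of \citet{Bue11}, with $T>0$.
Neuron $k$ has a state $s_k\in\{0,1,\dots,m\}$.
It is ready if $s_k=0$ and active otherwise, and $z_k\in\{0,1\}$ indicates that it is active.
With biases $b$ and a symmetric weight matrix $W$ of zero diagonal, the energy and the membrane potentials are
\begin{equation}
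E_\theta(s)=-b\cdot z-\tfrac12z^\top Wz,\qquad V_k(s)=b_k+\sum_jW_{kj}z_j ,
\end{equation}
where $\theta=(b,W)$.
A ready neuron spikes at rate $r_k(s)=\tau^{-1}e^{V_k(s)/T}$ and enters stage $1$.
It then makes the moves $1\to2\to\dots\to m\to0$, each at rate $m/\tau$.
A spike is therefore followed by a refractory period of mean $\tau$ and standard deviation $\tau/\sqrt m$, during which the neuron acts on its neighbours.
The cost is any function of $z$ that is continuously differentiable in $\theta$.

For $m\geq2$ no move can be undone in one step, so detailed balance fails.
Assumption (A1) holds nonetheless.
The reference measure gives $s$ the weight $m^{-\sum_kz_k}$, and $R$ replaces each nonzero $s_k$ by $m+1-s_k$.
In words, $R$ exchanges the elapsed and the remaining parts of each refractory period.
We write $s^{k,a}$ for the state $s$ with its $k$-th coordinate set to $a$.

\section{Recurrent Back-Propagation}
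\label{sec:rbp}

\subsection{Projected Cost Function}

The projected cost of \citet{SB19} is the cost reached from $s$ after a time $t$ of free dynamics.
With noise it becomes $L_\theta(s,t):=P_tC_\theta(s)$.
Its counterpart at finite $\beta$ is
\begin{equation}
\label{eq:Lbeta}
L^\beta_\theta(s,t):=-\frac T\beta\log\EE\left[e^{-\beta C_\theta(Y_t)/T}\,\middle|\,Y_0=s\right]\qquad(T>0).
\end{equation}
This is the exponential, or risk-sensitive, average of the future cost \citep{Fle78}.
It equals $C_\theta(s)$ at $t=0$, and for bounded costs it tends to $L_\theta$ as $\beta\to0$.
For the noiseless rate model we define it by
\begin{equation}
\label{eq:Lbeta0}
\beta L^\beta_\theta(s,t):=\inf_\gamma\left\{\beta C_\theta(\gamma_t)+\frac14\int_0^t\norm{\dot\gamma_u+\partial_sE_\theta(\gamma_u)}^2du\right\}\qquad(T=0),
\end{equation}
where $\gamma$ ranges over the continuously differentiable paths with $\gamma_0=s$ and $\gamma_t\in U$.
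For $\beta>0$ this is the best future cost when the network may be helped by an external current $I=\dot\gamma+\partial_sE$, at a price $\norm I^2/(4\beta)$ per unit time.
A static version of this idea is the least-control principle of \citet{Meu22}.

\subsection{Process of Error Derivatives}

Recurrent Backpropagation evaluates the derivatives of the projected cost at the free fixed point.
At finite $\beta$ the role of that point is taken by the law
\begin{equation}
\mu_t:=\G\big[E+\beta L^\beta(\cdot,t)\big].
\end{equation}
If free equilibrium trajectories of duration $t$ are weighted by $g(Y_t)$, then $\mu_t$ is the law of their starting point.
For $T=0$ we let $\mu_t$ be the point mass at the minimizer of $E+\beta L^\beta(\cdot,t)$, and functions of $s$ are evaluated there.
Lemma \ref{lem:zero} in Appendix \ref{app:rbp} shows that this minimizer is unique and that $L^\beta$ is differentiable at it.

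The \textit{process of error derivatives} is
\begin{align}
\overline\Theta_t&:=\int\partial_\theta L^\beta_\theta(s,t)\,\mu_t(ds),\\
\overline S_t(s)&:=\partial_sL^\beta(s,t)&&\text{(rate model)},\\
\overline S_t(s)_k&:=L^\beta(s^{k,1},t)-L^\beta(s,t)\quad\text{for }s_k=0&&\text{(spiking model)}.
\end{align}
The last quantity is the effect of one extra spike of neuron $k$ on the cost a time $t$ later.

In the rate model these derivatives can be computed by a side network.
Given a continuous path $\omega$, where $\omega_u$ stands for the state a time $u$ before the cost is read, consider the \textit{backpropagation equations}
\begin{equation}
\label{eq:bp}
\begin{aligned}
\lambda_0&=\partial_sC(\omega_0),&\qquad\dot\lambda_u&=-\partial_s^2E(\omega_u)\,\lambda_u,\\
\xi_0&=\partial_\theta C(\omega_0),&\dot\xi_u&=-\partial_\theta\partial_sE(\omega_u)\,\lambda_u .
\end{aligned}
\end{equation}
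If $\omega$ stays at the free fixed point, this is Recurrent Backpropagation.
For a moving path it is backpropagation through time.

\begin{thm}[Recurrent Backpropagation]
\label{thm:rbp}
Consider the rate model and let $t\geq0$.
If $T>0$, let $Y_0=s$ and $\omega_u=Y_{t-u}$. Then
\begin{equation}
\label{eq:rbp}
\big(\partial_sL^\beta,\partial_\theta L^\beta\big)(s,t)=\frac{\EE\left[g(Y_t)\,(\lambda_t,\xi_t)\right]}{\EE\left[g(Y_t)\right]} .
\end{equation}
If $T=0$, let $s$ be the point carrying $\mu_t$, let $\gamma$ be the optimal path in Eq.~\ref{eq:Lbeta0}, and let $\omega_u=\gamma_{t-u}$.
Then $(\overline S_t,\overline\Theta_t)=(\lambda_t,\xi_t)$.
\end{thm}

The proof is in Appendix \ref{app:rbp}.
Used as an algorithm, the theorem calls for a stored trajectory, read backwards, and for a linear circuit holding the Hessians along it.
Neither will be needed below.

\section{Equilibrium Propagation}
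\label{sec:ep}

\subsection{Nudged Phase and Release Phase}

The augmented energy of \citet{SB17} is $E^\beta_\theta:=E_\theta+\beta C_\theta$.
In the rate model it adds the force $-\beta\partial_sC$.
In the spiking model, with the cost $\frac12\sum_k(y_k-z_k)^2$ over output neurons, it adds $\beta(y_k-\frac12)$ to their potentials.

It is convenient to put the nudged phase first, as in contrastive divergence \citep{Hin02}.
The network reaches the nudged equilibrium $\G[E^\beta]$, or the fixed point $s^\beta$ if $T=0$.
At time $0$ the nudge is removed.
We call what follows the \textit{release phase} and write $X_t$ for the state.
Thus $X$ obeys the free dynamics, with $X_0\sim\G[E^\beta]$ or $X_0=s^\beta$.

\begin{thm}[Equilibrium Propagation]
\label{thm:ep}
For every $t\geq0$, the law of $RX_t$ is $\mu_t$.
\end{thm}

The proof is in Appendix \ref{app:ep}.
At time $t$ the network is distributed, up to $R$, as if it had been nudged to equilibrium with the projected cost $L^\beta(\cdot,t)$ in place of $C$.
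The ingredients of this theorem are classical.
For $T>0$ it is the duality between the forward and backward Kolmogorov equations, which also underlies the regression principle of \citet{Ons31} and the fluctuation-dissipation theorems for neural networks \citep{Coo00}.
For $T=0$ it rests on the fact that the cheapest way to climb an energy landscape is a relaxation run backwards \citep{FW12}.

\subsection{The Usual Order of the Phases}
\label{sec:order}

The usual order is a special case.
Replace $(E,C,\beta)$ by $(E+\beta C,C,-\beta)$.
The first phase is then free and the second is nudged, and the projected cost refers to the nudged dynamics.
Theorems \ref{thm:rbp}, \ref{thm:ep} and \ref{thm:main} apply whenever the new triple satisfies our assumptions.
This is so in the spiking model, in the noisy rate model if $C$ and its derivatives are bounded, and in the noiseless rate model if the free fixed point is a strict local minimum.

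\section{Temporal Derivatives Code for Error Derivatives at Finite Nudging}
\label{sec:coding}

\subsection{Process of Temporal Derivatives}

The \textit{process of temporal derivatives} $(\widetilde S_t,\widetilde\Theta_t)$ is made of statistics of the release phase.
Its parameter component is the contrastive learning rule, stopped at time $t$:
\begin{equation}
\widetilde\Theta_t:=\frac1\beta\,\EE\left[\partial_\theta E^\beta_\theta(X_0)-\partial_\theta E_\theta(X_t)\right].
\end{equation}
In the rate model $\widetilde S_t:=v_t/\beta$, where $v_t$ is the velocity of the network.
For $T=0$ this is $\dot X_t$.
For $T>0$ the paths are not differentiable, and $v_t(s)$ is their mean velocity as they pass through $s$, the current velocity of \citet{Nel67}.
It is the continuous vector field such that, for all smooth $f$ with compact support,
\begin{equation}
\label{eq:velocity}
\EE\left[f(X_t)\,v_t(X_t)\right]=\lim_{h\downarrow0}\EE\left[\frac{f(X_t)+f(X_{t+h})}2\;\frac{X_{t+h}-X_t}h\right].
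\end{equation}
In the spiking model, for $s_k=0$, let $\nu^+_k(s,t)$ be the expected number of jumps $s\to s^{k,1}$ per unit time at time $t$, and $\nu^-_k(s,t)$ that of jumps $s^{k,m}\to s$.
These are the frequencies with which $z_k$ goes up and down.
We set
\begin{equation}
\widetilde S_t(s)_k:=\frac T\beta\log\frac{\nu_k^+(s,t)}{\nu_k^-(s,t)} .
\end{equation}

\begin{thm}[Temporal Derivatives as Error Derivatives]
\label{thm:main}
Let $\beta\neq0$ and $t\geq0$.
\begin{enumerate}
\item[(i)] For every dynamics satisfying (A1) and (A2), and for the noiseless rate model,
\begin{equation}
\widetilde\Theta_t=\overline\Theta_t .
\end{equation}
\item[(ii)] In the rate model with $T\geq0$, and in the spiking model,
\begin{equation}
\widetilde S_t(s)=\overline S_t(Rs).
\end{equation}
\item[(iii)] In the rate model with $T\geq0$, the solution of Eq.~\ref{eq:bp} along $\omega=X$ satisfies
\begin{equation}
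\widetilde S_t(X_t)=\EE[\lambda_t\mid X_t],\qquad\widetilde\Theta_t=\EE[\xi_t].
\end{equation}
\item[(iv)] For every dynamics satisfying (A1) and (A2) and every $h>0$, the law of $(X_t,X_{t+h})$ has density
\begin{equation}
(s,s')\mapsto\exp\left(\frac\beta T\left(L^\beta(s',t)-L^\beta(Rs,t)\right)\right)
\end{equation}
with respect to the law of $(RX_{t+h},RX_t)$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:main}.
By (i) and (iii), stopping the second phase at time $t$ gives exactly the mean output of backpropagation truncated at depth $t$, however strong the nudge.
The network may travel far from any fixed point, through regions where the Hessian changes and is indefinite.
For $T>0$, (ii) holds at all states, so the release phase carries the whole field of error derivatives.
Part (iv) is the form this takes on a general state space: differences of projected cost are read from the odds between a transition and its time reverse.

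The theorem of \citet{SB19} follows.
Take $T=0$ and the order of section \ref{sec:order}, so that $X$ is the nudged trajectory from the free fixed point $s^0$.
By (iii), the quantities $-\dot X_t/\beta$ and $(\partial_\theta E^\beta(X_t)-\partial_\theta E(s^0))/\beta$ solve Eq.~\ref{eq:bp} with $E^\beta$ in place of $E$ and $\omega=X$.
As $\beta\to0$, $X_u\to s^0$ uniformly on $[0,t]$.
The coefficients of this linear system, and hence its solution, converge to those of Recurrent Backpropagation.

\subsection{Logarithmic Nudging}

Theorem \ref{thm:main} involves $L^\beta$ and $\mu_t$.
When $T>0$, a change in the shape of the nudge gives the unmodified projected cost $L$ and the free equilibrium $\pi$.
Suppose that $\beta C_\theta<T$ everywhere, and use in the first phase and in $\widetilde\Theta_t$ the energy
\begin{equation}
\label{eq:lognudge}
E^\beta_\theta:=E_\theta-T\log\left(1-\beta C_\theta/T\right).
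\end{equation}
In the rate model the usual nudging force is then multiplied by the scalar gain $(1-\beta C/T)^{-1}$, and still acts only on output neurons.
If $C\geq0$, every negative $\beta$ is allowed.
If $C$ takes only the values $0$ and $1$, every ordinary nudge already has this form, for another value of $\beta$.

\begin{thm}[Unbiased Error Derivatives]
\label{thm:log}
Let $T>0$ and use Eq.~\ref{eq:lognudge}.
Consider the spiking model, or the rate model with the conditions of section \ref{sec:rate} imposed on $g=1-\beta C/T$.
Let $\kappa:=\EE[(1-\beta C(X_0)/T)^{-1}]$ be the mean gain in the nudged phase.
Then $\kappa=(1-\beta J/T)^{-1}>0$ and, for every $t\geq0$,
\begin{align}
\label{eq:log1}
\widetilde\Theta_t&=\kappa\int\partial_\theta L_\theta(s,t)\,\pi(ds),\\
\label{eq:log2}
\frac1\beta\frac d{dt}\EE[X_t]&=\kappa\int\partial_sL(s,t)\,\pi(ds)&&\text{(rate model)},\\
\label{eq:log3}
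\frac1\beta\frac d{dt}\EE[z_k(X_t)]&=\frac\kappa T\sum_{s:\,s_k=0}\pi(s)\,r_k(s)\left(L(s^{k,1},t)-L(s,t)\right)&&\text{(spiking model)}.
\end{align}
Moreover $\widetilde\Theta_t\to\kappa\,\partial_\theta J$ as $t\to\infty$.
\end{thm}

The proof is in Appendix \ref{app:log}.
Apart from $\kappa$, the right-hand sides do not depend on $\beta$.
Eq.~\ref{eq:log1} and Eq.~\ref{eq:log2} are the two identities of \citet{SB19}, with the free fixed point replaced by the free equilibrium and the limit removed.
The endpoint $t=\infty$ is the reward-weighting identity used by \citet{DH97}, from which we borrow the idea of a weight that is linear in the cost.

\subsection{Limits of the Equivalence}

One could hope to obtain the unmodified derivatives at $T=0$ as well, by combining several finite nudges and using their entire transients.
This is impossible, even for strongly convex energies.

\begin{thm}[No Unbiased Formula Without Noise]
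\label{thm:nogo}
Let $T=0$ and $K\geq1$.
There are a strongly convex quadratic function $E$ on $\RR^{8K-1}$, a linear cost $C$ and a vector $w$ with the following property.
For every set $\B$ of $K$ nonzero real numbers there is a smooth strongly convex function $\widehat E$ such that the networks with energies $E(s)-\theta\,w\cdot s$ and $\widehat E(s)-\theta\,w\cdot s$, where $\theta\in\RR$, satisfy at $\theta=0$:
\begin{enumerate}
\item[(i)] they have the same fixed point $s^\alpha$ for each influence parameter $\alpha\in\B\cup\{0\}$;
\item[(ii)] they follow the same trajectory from $s^\alpha$ when the influence parameter is switched to any $\alpha'\in\B\cup\{0\}$;
\item[(iii)] their objectives, that is, their costs at the free fixed point, have derivatives $+1$ and $-1$ in $\theta$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:limits}.
The two networks also share $C$ and $\partial_\theta E$.
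Any rule built from these observations therefore gives both the same update, which fails to be a descent direction for one of them.
The first network does not depend on $\B$, so choosing the $K$ strengths adaptively does not help.
There is no conflict with \citet{LZ22}, who use holomorphic energies and a continuum of nudges, or with Theorem \ref{thm:log}, which averages over the noise.

Nor can time-reversal symmetry simply be dropped.

\begin{prop}[Role of the Symmetry]
\label{prop:sym}
Let $T>0$.
\begin{enumerate}
\item[(a)] On a finite state space, keep (A2), and in place of (A1) assume only that $\pi_\theta$ is stationary for every $\theta$. With $Y_0\sim\pi$,
\begin{equation}
\label{eq:defect}
\widetilde\Theta_t-\overline\Theta_t=\frac{\EE\left[\partial_\theta E(Y_0)\,g(Y_t)-g(Y_0)\,\partial_\theta E(Y_t)\right]}{\beta\int g\,d\pi}.
\end{equation}
Thus $\widetilde\Theta_t=\overline\Theta_t$ if and only if this cross-correlation is symmetric in time.
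\item[(b)] Replace $-\partial_sE$ in Eq.~\ref{eq:langevin} by a Lipschitz vector field $F$, and start from any law with finite variance.
If at one time the state has a positive, continuously differentiable density and $v_t$ is a gradient, then $F$ is a gradient.
\end{enumerate}
\end{prop}

This is also proved in Appendix \ref{app:limits}.

\section{Conclusion}

The correspondence found by \citet{SB19} is the first-order term of an exact identity.
At any nudging strength, the relaxation that follows a nudge carries the derivatives of a projected cost, and stopping it early truncates backpropagation.
This remains true with noise, and for a spiking model with refractory periods, which answers for that model a question raised in their conclusion.
With noise, one finite logarithmic nudge gives the error derivatives of the expected cost.
Without noise, no fixed number of ordinary nudges does.

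Several restrictions remain.
The first phase must reach equilibrium.
Both examples have symmetric weights, and Proposition \ref{prop:sym} shows that some symmetry is needed as long as the second phase uses the dynamics of the network unchanged.
For $T>0$ the identities concern averages over trials, and we have not studied how many trials are needed.
Finally, the spiking model has rectangular postsynaptic potentials that last as long as the refractory period, and we make no claim about integrate-and-fire neurons.

\newpage
\appendix
\part*{Appendix}

\section{The Two Examples - Verification of the Assumptions}
\label{app:examples}

\paragraph{Rate model with $T>0$.}
We use two standard facts about Eq.~\ref{eq:langevin}, valid when $E$ is smooth, $\partial_sE$ is Lipschitz and $e^{-E/T}$ is integrable \citep{Pav14,BGL14}.
First, if $Y_0\sim\pi$, the paths $(Y_u)_{0\le u\le t}$ and $(Y_{t-u})_{0\le u\le t}$ have the same law.
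This gives (A1).
Second, $P_tf\to\int f\,d\pi$ in $L^2(\pi)$ as $t\to\infty$, for every $f\in L^2(\pi)$.

For a fixed Brownian path, $Y_t-\sqrt{2T}B_t$ solves an ordinary differential equation, so $Y_t$ is continuously differentiable in $\theta$ and in $s=Y_0$.
If $\Lambda$ bounds the Hessian, Gr\"onwall's lemma gives
\begin{gather*}
\sup_{u\le t}\norm{Y_u}\le e^{\Lambda t}\Big(\norm s+t\norm{\partial_sE(0)}+\sqrt{2T}\sup_{u\le t}\norm{B_u}\Big),\\
\norm{\partial_sY_t}\le e^{\Lambda t},\qquad
\norm{\partial_\theta Y_t}\le e^{\Lambda t}\int_0^t\norm{\partial_\theta\partial_sE(Y_u)}du .
\end{gather*}
Hence $g_\theta(Y_t)$ and its first derivatives in $(\theta,s)$ are bounded by a polynomial in $\norm s$ and $\sup_{u\le t}\norm{B_u}$, locally uniformly in $\theta$.
We may therefore differentiate under the expectation.
The function $P_tg_\theta$ is continuously differentiable in $(\theta,s)$, and it and its first derivatives grow at most polynomially.
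Since $e^{-E/T}$ has Gaussian decay, (A2) follows.

\paragraph{Spiking model.}
Let $Q$ be the rate matrix and $\pi(s)$ the mass of $s$.
Assumption (A2) holds because the state space is finite and $P_t=e^{tQ}$.
If $s_k=0$ and $a\neq0$, then $\pi(s^{k,a})=\pi(s)e^{V_k(s)/T}/m$, that is,
\begin{equation}
\label{eq:flux}
\pi(s^{k,a})\,m/\tau=\pi(s)\,r_k(s).
\end{equation}
So every move of the cycle $s\to s^{k,1}\to\dots\to s^{k,m}\to s$ carries the same flux $\pi(s)r_k(s)$, and this flux depends on $s$ only through $z$.
Every move of the chain belongs to such a cycle.

On each coordinate $R$ is the map $a\mapsto-a$ modulo $m+1$.
Hence $x\to x'$ is a move of the cycle through $s$ if and only if $Rx'\to Rx$ is a move of the cycle through $Rs$.
Since $R$ preserves $z$, we get $\pi(x)Q(x,x')=\pi(Rx')Q(Rx',Rx)$ for $x\neq x'$.
The same holds for $x=x'$, because the total exit rate depends only on $z$.
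The adjoint of $Q$ in $L^2(\pi)$ is therefore $RQR$, and that of $P_t$ is $RP_tR$, which is (A1).
The chain is irreducible, so $P_tf\to\int f\,d\pi$ here too.

\section{Recurrent Backpropagation - Proof}
\label{app:rbp}

The noiseless case of Theorems \ref{thm:rbp}, \ref{thm:ep} and \ref{thm:main} rests on one lemma.

\begin{lem}
\label{lem:zero}
Let $T=0$, and let $X$ solve $\dot X=-\partial_sE(X)$ with $X_0=s^\beta$.
Then $X_t$ is the unique minimizer of $E+\beta L^\beta(\cdot,t)$, and $\gamma_u=X_{t-u}$ is the unique optimal path from $X_t$ in Eq.~\ref{eq:Lbeta0}.
The function $(\theta',s)\mapsto L^\beta_{\theta'}(s,t)$ is differentiable at $(\theta,X_t)$, with
\begin{equation}
\label{eq:zero}
\partial_sL^\beta(X_t,t)=\frac{\dot X_t}\beta,\qquad
\partial_\theta L^\beta(X_t,t)=\frac{\partial_\theta E^\beta(s^\beta)-\partial_\theta E(X_t)}\beta .
\end{equation}
As functions of $t$, the right-hand sides solve Eq.~\ref{eq:bp} along $\omega=X$.
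\end{lem}

\begin{proof}
We have $\frac14\norm{\dot\gamma+\partial_sE}^2=\frac14\norm{\dot\gamma-\partial_sE}^2+\frac d{du}E(\gamma_u)$.
Hence, for all $\theta'$ and $s$,
\begin{equation}
\label{eq:square}
E_{\theta'}(s)+\beta L^\beta_{\theta'}(s,t)
=\inf_\gamma\left\{E^\beta_{\theta'}(\gamma_t)+\frac14\int_0^t\norm{\dot\gamma_u-\partial_sE_{\theta'}(\gamma_u)}^2du\right\}
\geq M(\theta'),
\end{equation}
where $M(\theta'):=\min_UE^\beta_{\theta'}$.
At $\theta'=\theta$, a path achieves the value $M(\theta)$ exactly when $\gamma_t=s^\beta$ and $\dot\gamma=\partial_sE(\gamma)$, that is, when $\gamma_u=X_{t-u}$.
So equality holds at $s=X_t$, with this unique optimal path.

Conversely, suppose that equality holds at $(\theta,s)$, and take a minimizing sequence of paths.
Their endpoints tend to $s^\beta$, because $U$ is compact and the minimizer is unique.
Also $\dot\gamma-\partial_sE(\gamma)\to0$ in $L^2[0,t]$.
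The reversed paths thus solve the free dynamics up to an error that vanishes in $L^1$, from initial points that tend to $s^\beta$.
Since $\partial_sE$ is Lipschitz near the compact trajectory of $X$ on $[0,t]$, Gr\"onwall's lemma shows that they converge uniformly to $X$.
They all end at $s$, so $s=X_t$.

Next, $M$ is differentiable at $\theta$ with gradient $\partial_\theta E^\beta(s^\beta)$.
Indeed, if $s'$ minimizes $E^\beta_{\theta'}$ on $U$, then $s'\to s^\beta$ as $\theta'\to\theta$, and
\[
E^\beta_{\theta'}(s')-E^\beta_\theta(s')\le M(\theta')-M(\theta)\le E^\beta_{\theta'}(s^\beta)-E^\beta_\theta(s^\beta).
\]
For $s$ near $X_t$ the path $u\mapsto X_{t-u}+s-X_t$ ends in $U$, since $s^\beta$ is interior.
Let $\Phi(\theta',s)$ be its value in Eq.~\ref{eq:Lbeta0}.
The function $\Phi$ is continuously differentiable, and
\[
M(\theta')-E_{\theta'}(s)\le\beta L^\beta_{\theta'}(s,t)\le\Phi(\theta',s),
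\]
with equality throughout at $(\theta,X_t)$.
The two outer functions are differentiable at that point and touch there, so they have the same gradient.
The middle function is then differentiable with this gradient, which is Eq.~\ref{eq:zero}.

Finally, call $\lambda_t$ and $\xi_t$ the right-hand sides of Eq.~\ref{eq:zero}.
The condition $\partial_sE^\beta(s^\beta)=0$ gives $\lambda_0=\partial_sC(s^\beta)$, and $\xi_0=\partial_\theta C(s^\beta)$ by definition of $E^\beta$.
Differentiating $\lambda_t=-\partial_sE(X_t)/\beta$ and $\xi_t$ in time, and using $\dot X_t=\beta\lambda_t$, gives the two differential equations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rbp}]
The case $T=0$ is contained in Lemma \ref{lem:zero}, since $\omega=X$.
For $T>0$ we use the usual adjoint argument.
Fix the Brownian path, and let $D_u$ be the derivative of $Y_u$ in a direction $(\delta s,\delta\theta)$.
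Then $D_0=\delta s$ and
\[
\dot D_u=-\partial_s^2E(Y_u)D_u-\partial_s\partial_\theta E(Y_u)\,\delta\theta .
\]
By Eq.~\ref{eq:bp} and the symmetry of the Hessian, $\lambda_u\cdot D_{t-u}+\xi_u\cdot\delta\theta$ is constant in $u$.
At $u=0$ it is the directional derivative of $C_\theta(Y_t)$, and at $u=t$ it is $\lambda_t\cdot\delta s+\xi_t\cdot\delta\theta$.
So the gradient of $g_\theta(Y_t)$ in $(s,\theta)$ is $-(\beta/T)\,g(Y_t)(\lambda_t,\xi_t)$.
Differentiating Eq.~\ref{eq:Lbeta} under the expectation, as Appendix \ref{app:examples} allows, gives Eq.~\ref{eq:rbp}.
\end{proof}

\section{Equilibrium Propagation - Proof}
\label{app:ep}

\begin{proof}[Proof of Theorem \ref{thm:ep}]
The case $T=0$ is in Lemma \ref{lem:zero}.
Let $T>0$ and $Z:=\int g\,d\pi$.
The law of $X_0$ is $Z^{-1}g\,d\pi$.
We have $e^{-\beta L^\beta(\cdot,t)/T}=P_tg$, and $\int P_tg\,d\pi=Z$ by stationarity, so
\begin{equation}
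\label{eq:mu}
d\mu_t=Z^{-1}P_tg\;d\pi .
\end{equation}
Let $Y_0\sim\pi$ and let $f$ be bounded and measurable.
By (A1) and $g\circ R=g$,
\[
\EE[f(RX_t)]=Z^{-1}\EE[g(Y_0)f(RY_t)]=Z^{-1}\EE[g(Y_t)f(Y_0)]=\int f\,d\mu_t .\qedhere
\]
\end{proof}

\section{Temporal Derivatives Code for Error Derivatives - Proof}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $T=0$, parts (i), (ii) and (iii) are Lemma \ref{lem:zero}.
Let $T>0$.

(i) Related identities for contrastive divergence appear in \citet{BD09} and \citet{YM21}.
Because $\pi_\theta$ is stationary for every $\theta$, the function
\[
\theta\mapsto-T\log\int e^{-E_\theta/T}\,P_tg_\theta\,ds=-T\log\int e^{-(E_\theta(s)+\beta L^\beta_\theta(s,t))/T}ds
\]
does not depend on $t$.
By (A2) its gradient is $\int(\partial_\theta E+\beta\partial_\theta L^\beta)\,d\mu_t$.
Comparing time $t$ with time $0$ gives
\begin{equation}
\label{eq:conserved}
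\int\partial_\theta E\,d\mu_t+\beta\,\overline\Theta_t=\EE\left[\partial_\theta E^\beta(X_0)\right].
\end{equation}
The function $\partial_\theta E$ is invariant under $R$.
By Theorem \ref{thm:ep} the integral on the left is therefore $\EE[\partial_\theta E(X_t)]$, and $\overline\Theta_t=\widetilde\Theta_t$.

(ii) Consider first the rate model.
Write $\Delta X$ and $\Delta f$ for the increments of $X$ and $f(X)$ over $[t,t+h]$.
The expectation in Eq.~\ref{eq:velocity} equals
\[
\frac1h\EE[f(X_t)\,\Delta X]+\frac1{2h}\EE[\Delta f\,\Delta X].
\]
The first term tends to $-\EE[f(X_t)\partial_sE(X_t)]$.
By It\^o's formula, $\Delta f$ and $\Delta X$ equal $\sqrt{2T}\int_t^{t+h}\partial_sf(X_u)\cdot dB_u$ and $\sqrt{2T}(B_{t+h}-B_t)$ up to terms that are $O(h)$ in $L^2$.
By It\^o's isometry the second term tends to $T\,\EE[\partial_sf(X_t)]$.

By Theorem \ref{thm:ep} and Appendix \ref{app:examples}, $X_t$ has a positive, continuously differentiable density $p_t\propto e^{-(E+\beta L^\beta(\cdot,t))/T}$.
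Integrating by parts, we obtain
\begin{equation}
\label{eq:v}
v_t=-\partial_sE-T\,\partial_s\log p_t=\beta\,\partial_sL^\beta(\cdot,t).
\end{equation}

In the spiking model, Theorem \ref{thm:ep} and Eq.~\ref{eq:mu} give $\mathbb P(X_t=s)=Z^{-1}\pi(s)P_tg(Rs)$.
Let $s_k=0$.
Using Eq.~\ref{eq:flux} and $R(s^{k,m})=(Rs)^{k,1}$, we find
\begin{equation}
\label{eq:nu}
\nu_k^+(s,t)=\frac{\pi(s)r_k(s)}Z\,P_tg(Rs),\qquad
\nu_k^-(s,t)=\frac{\pi(s)r_k(s)}Z\,P_tg\big((Rs)^{k,1}\big).
\end{equation}
The logarithm of their ratio is $(\beta/T)\,\overline S_t(Rs)_k$.

(iii) Write $\Psi[\omega]:=(\lambda_t,\xi_t)$ for the solution of Eq.~\ref{eq:bp} along $\omega$.
Let $Y_0\sim\pi$ and let $f$ be bounded and measurable.
We use the reversibility of the path law, then Eq.~\ref{eq:rbp} and Eq.~\ref{eq:mu}:
\begin{align*}
\EE\big[f(X_t)\Psi[X]\big]
&=Z^{-1}\EE\big[g(Y_0)f(Y_t)\Psi[Y]\big]
=Z^{-1}\EE\big[g(Y_t)f(Y_0)\Psi[Y_{t-\cdot}]\big]\\
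&=\int f(s)\,\big(\partial_sL^\beta,\partial_\theta L^\beta\big)(s,t)\,\mu_t(ds).
\end{align*}
All terms are integrable by the bounds of Appendix \ref{app:examples}.
Since $X_t\sim\mu_t$, this says that $\EE[\Psi[X]\mid X_t]=(\partial_sL^\beta,\partial_\theta L^\beta)(X_t,t)$.
The claim follows from (i) and (ii).

(iv) Let $\Pi$ be the law of $(Y_0,Y_h)$ when $Y_0\sim\pi$.
By Theorem \ref{thm:ep} and the Markov property, $(X_t,X_{t+h})$ has density $Z^{-1}P_tg(Rs)$ with respect to $\Pi(ds,ds')$.
By (A1), $\Pi$ is invariant under the involution $(s,s')\mapsto(Rs',Rs)$.
So $(RX_{t+h},RX_t)$ has density $Z^{-1}P_tg(s')$, and the ratio of the two densities is the stated one.
\end{proof}

\section{Logarithmic Nudging - Proof}
\label{app:log}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Eq.~\ref{eq:lognudge} is the ordinary nudge for the cost $-(T/\beta)\log(1-\beta C/T)$, and we apply the previous results to this cost.
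Its weight is $g=1-\beta C/T$.
By linearity $P_tg=1-\beta L(\cdot,t)/T$ and $Z=1-\beta J/T>0$.
Also $\kappa=Z^{-1}\int g^{-1}g\,d\pi=Z^{-1}$.

Now $L^\beta=-(T/\beta)\log P_tg$, so $\partial L^\beta=\partial L/P_tg$ for $\partial=\partial_\theta$, and also for $\partial=\partial_s$ in the rate model.
By Eq.~\ref{eq:mu} the factor $P_tg$ cancels:
\begin{equation}
\label{eq:cancel}
\partial L^\beta(s,t)\,\mu_t(ds)=\kappa\,\partial L(s,t)\,\pi(ds).
\end{equation}
With Theorem \ref{thm:main}(i) this gives Eq.~\ref{eq:log1}.

In the rate model $\frac d{dt}\EE[X_t]=-\int\partial_sE\,d\mu_t$.
Both $p_t$ and $\partial_sp_t$ are integrable, so $\int\partial_sp_t\,ds=0$.
By Eq.~\ref{eq:v} the derivative thus equals $\beta\int\partial_sL^\beta d\mu_t$, and Eq.~\ref{eq:cancel} gives Eq.~\ref{eq:log2}.

In the spiking model $\frac d{dt}\EE[z_k(X_t)]=\sum_{s:\,s_k=0}(\nu^+_k-\nu^-_k)(s,t)$.
By Eq.~\ref{eq:nu} the term of index $s$ is
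\[
\kappa\,\pi(s)r_k(s)\,\frac\beta T\left(L\big((Rs)^{k,1},t\big)-L(Rs,t)\right).
\]
The change of variable $s\mapsto Rs$ preserves $\pi$ and $r_k$, and gives Eq.~\ref{eq:log3}.

Finally, $J(\theta)=\int L_\theta(s,t)\,\pi_\theta(ds)$ for all $\theta$ and $t$, by stationarity.
Differentiating in $\theta$,
\[
\int\partial_\theta L(s,t)\,\pi(ds)=\partial_\theta J+\frac1T\operatorname{Cov}_\pi\big(\partial_\theta E,L(\cdot,t)\big).
\]
The covariance tends to $0$, because $\partial_\theta E\in L^2(\pi)$ and $L(\cdot,t)\to J$ in $L^2(\pi)$.
\end{proof}

\section{Limits of the Equivalence - Proof}
\label{app:limits}

\begin{proof}[Proof of Theorem \ref{thm:nogo}]
We show that, near the free fixed point, all the observed trajectories lie in one smooth hypersurface.
We then stiffen the energy across this hypersurface.

\textit{The first network.}
Let $N=4K$, $n=2N-1$, $H=\operatorname{diag}(1,2,\dots,n)$ and $\one=(1,\dots,1)$.
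Put $E(s)=\frac12s^\top Hs$ and $C(s)=-s^\top H\one$.
Define $\ell\in\RR^n$ as the vector of coefficients of the polynomial
\[
A(y):=\frac{\int_0^yu^{N-1}(1-u)^{N-1}du}{\int_0^1u^{N-1}(1-u)^{N-1}du}=\sum_{j=1}^n\ell_j\,y^j .
\]
Then $A$ vanishes to order $N$ at $0$, and $1-A$ vanishes to order $N$ at $1$.
In particular $\ell_1=0$ and $\ell\cdot\one=1$.

The vectors $\one$ and $e:=(H+\ell\ell^\top)^{-1}H\one$ are linearly independent.
Indeed, $e=c\one$ would give $H\one=c(H\one+\ell)$.
The first coordinate would force $c=1$, and then $\ell=0$.
So we can choose $w$ with $w\cdot\one=-1$ and $w\cdot e=1$.
None of these choices depends on $\B$.

\textit{The trajectories.}
At $\theta=0$ we have $s^\alpha=\alpha\one$.
After a switch from $\alpha$ to $\alpha'$, the state at time $t$ is the point $y=e^{-t}$ of the compact curve
\begin{equation}
\label{eq:curves}
s_j=\alpha'+(\alpha-\alpha')\,y^j,\qquad j=1,\dots,n,\quad y\in[0,1].
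\end{equation}
If $\alpha$ and $\alpha'$ are both nonzero, this curve avoids the origin.
Indeed, $s_1=s_2$ forces $\alpha=\alpha'$ or $y\in\{0,1\}$, and then $s$ is $\alpha\one$ or $\alpha'\one$.

There are $2K$ curves for which exactly one of $\alpha,\alpha'$ is zero.
We parametrize them by $x=s_1$ and call them $\Gamma_1,\dots,\Gamma_{2K}$.
For each $\beta\in\B$, their coordinates are
\[
\beta\,(x/\beta)^j\qquad\text{and}\qquad\beta\left(1-(1-x/\beta)^j\right).
\]
Let $a_i(x)$ be the second coordinate of $\Gamma_i(x)$.
It is $x^2/\beta$ or $2x-x^2/\beta$, so the $2K$ polynomials $a_i$ are distinct.
Moreover $\ell\cdot\Gamma_i(x)$ is $\beta A(x/\beta)$ or $\beta(1-A(1-x/\beta))$, which vanishes to order $N$ at $x=0$.

\textit{The hypersurface.}
The polynomial $d_i:=\prod_{i'\neq i}(a_i-a_{i'})$ is nonzero and has degree at most $2(2K-1)=N-2$.
Hence $q_i(x):=\ell\cdot\Gamma_i(x)/d_i(x)$ extends analytically to a neighbourhood of $0$ and is $O(x^2)$.
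Near the origin define
\[
\varphi(s):=\ell\cdot s-\sum_{i=1}^{2K}q_i(s_1)\prod_{i'\neq i}\big(s_2-a_{i'}(s_1)\big).
\]
At $s=\Gamma_i(x)$ only the $i$-th term of the sum can be nonzero, and it equals $\ell\cdot\Gamma_i(x)$.
So $\varphi$ vanishes on every $\Gamma_i$.
Since $q_i=O(x^2)$, we also have $\partial_s\varphi(0)=\ell$.

\textit{The second network.}
Let $\chi\geq0$ be a smooth function equal to $1$ near the origin.
Take its support in a closed ball that lies inside the domain of $\varphi$ and misses the curves with $\alpha,\alpha'$ both nonzero.
For $\delta>0$ put
\[
\psi(u):=\delta\sqrt{\delta^2+u^2}-\delta^2,\qquad\widehat E:=E+\chi\,\psi(\varphi).
\]
We have $\psi(0)=\psi'(0)=0$, $\psi''(0)=1$, $\psi''\geq0$, $|\psi'|\le\delta$ and $|\psi(u)|\le\delta|u|$.
Therefore, uniformly in $s$,
\[
\partial_s^2\widehat E=H+\chi\,\psi''(\varphi)\,\partial_s\varphi\,\partial_s\varphi^\top+O(\delta).
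\]
The middle term is positive semidefinite, so $\widehat E$ is strongly convex for small $\delta$.
So are its augmented energies, since $C$ is linear.

The function $\chi\psi(\varphi)$ and its gradient vanish on all the curves of Eq.~\ref{eq:curves}.
Uniqueness of minimizers and of solutions of the dynamics gives (i) and (ii).

At $\theta=0$ both free fixed points are at the origin, where the Hessians are $H$ and $H+\ell\ell^\top$.
By the implicit function theorem, their derivatives in $\theta$ are $H^{-1}w$ and $(H+\ell\ell^\top)^{-1}w$.
Since $\partial_sC=-H\one$, the derivatives of the objectives are $-w\cdot\one=1$ and $-w\cdot e=-1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sym}]
(a) The derivations of Eq.~\ref{eq:mu} and Eq.~\ref{eq:conserved} use only stationarity and (A2).
They give
\[
\beta\big(\widetilde\Theta_t-\overline\Theta_t\big)=\int\partial_\theta E\,d\mu_t-\EE[\partial_\theta E(X_t)]
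=\frac{\EE[\partial_\theta E(Y_0)\,g(Y_t)]-\EE[g(Y_0)\,\partial_\theta E(Y_t)]}Z ,
\]
which is Eq.~\ref{eq:defect}.

(b) The computation behind the first equality of Eq.~\ref{eq:v} gives $v_t=F-T\partial_s\log p_t$.
If $v_t=\partial_s\phi$, then $F=\partial_s(\phi+T\log p_t)$.
\end{proof}

\end{document}
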